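# Rectifiability and the Prior Hole: When Exact-Score DDIM Inversion Fills the Latent Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-to-noise distillation, as used in PaGoDA, trains a one-step generator on the latents that DDIM inversion assigns to real data. These latents can miss part of the prior. We study this *prior hole* with unlimited data, the exact score and an exact ODE solver, as the starting noise level tends to zero. For every distribution on $\mathbb R^d$, we prove that outside a $(d-1)$-rectifiable set, inversion converges in probability to the latent that generated the data point. Conversely, every $k$-rectifiable component of the distribution with $k<d$ is asymptotically encoded into sets of arbitrarily small prior mass. The two results match for distributions that vanish on sets of zero $(d-1)$-dimensional Hausdorff measure. For these, the total variation distance from any limiting latent law to the prior equals the data mass carried by Lipschitz hypersurfaces. The first theorem is an analogue for diffusion models of the Brenier–McCann theorem, and it needs no density, moment or doubling assumption.

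## 1 Introduction

The probability flow ODE of a diffusion model [2, 3] runs in both directions. Backward in time it is the DDIM sampler. Forward from a data point it is an encoder, called DDIM inversion. PaGoDA, by Kim et al. [1], trains a one-step generator to undo this encoder. At inference the generator receives samples of the prior, so reconstruction alone can train it only if the encoded data cover the prior.

Kim et al. find that they do not. They attribute this prior hole [5] to the limited amount of real data, and they add an adversarial loss. Their optimality theorem obtains the data distribution from the adversarial term. Their Wasserstein bounds for the reconstruction term assume strongly log-concave data or a Lipschitz score, and they note the difficulty posed by data near a lower-dimensional set. This leaves a basic question: **with a perfect teacher and infinitely many samples, for which distributions does DDIM inversion fill the prior?**

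Inversion starts at a small noise level $\delta>0$. For fixed $\delta$ it is a diffeomorphism, so singular data have singular latents. As $\delta\to0$, however, the encoded set may spread out and equidistribute. We show that rectifiability governs whether it does.

> **Main results** (exact score, exact flow, $\delta\to0$)
>
> 1. **Filling.** For every data distribution on $\mathbb R^d$, inversion recovers the generating latent outside a $(d-1)$-rectifiable set (Theorem 3.1).
> 2. **Missing.** Every $k$-rectifiable component of the data, $k<d$, has limiting latent laws singular to the prior (Theorem 3.2).
> 3. **Size of the hole.** If the data vanish on $\mathcal H^{d-1}$-null sets, the missed prior mass equals the data mass on Lipschitz hypersurfaces (Corollary 3.3).

The closest classical result concerns optimal transport. The Brenier map [6] from $\mu$ to a Gaussian exists whenever $\mu$ vanishes on sets of dimension $d-1$ [7], and Gigli [8] identified exactly which hypersurfaces obstruct it. These results rest on the differentiability of a convex potential. The diffusion map, which goes back to Kim and Milman [9], is in general not an optimal transport map [10], so that argument is unavailable.

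For diffusion models, Wan et al. [11] prove convergence of sampling trajectories for a class of distributions that includes manifold data. Lu et al. [12] analyze the blow-up of the score near a submanifold. Cont [13] shows that such data can rule out a regular ambient flow from time zero. Min et al. [14] propose to skip this singularity during inversion, and Bourriez et al. [15] observe inverted latents that occupy too few dimensions. We know of no earlier criterion for inversion of clean data that covers general singular distributions.

Our proof treats the smallest eigenvalue of the denoiser's Jacobian as a Jones $\beta$-number [16], which measures the distance of the data from a hyperplane. Inversion can fail only where this eigenvalue is summable over scales along sampling trajectories. We turn that dynamical condition into the hypotheses of a rectifiability theorem of Azzam and Tolsa [17]. The main obstacle is that an arbitrary distribution has neither a doubling property nor a lower density bound. We overcome it with an extremal choice of scale and a monotonicity formula for the heat flow.

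## 2 Preliminary

Let $\mu$ be any Borel probability measure on $\mathbb R^d$. Let $\varphi_t$ be the density of $\mathcal N(0,t^2I)$ and $p_t=\mu*\varphi_t$. In the parametrization of [4], also used in [1], the probability flow ODE is

$$\dot y_t=n_t(y_t),\qquad n_t:=-t\nabla\log p_t .$$

Its flow $\Phi_{s\to t}$ between positive times is a diffeomorphism that pushes $p_s$ to $p_t$. After rescaling, the terminal time is $1$. We call $p_1$ the **prior**. It has the same null sets as the Gaussian that replaces it in practice.

The DDIM sampler and DDIM inversion are

$$G(z):=\lim_{t\to0}\Phi_{1\to t}(z),\qquad E_\delta(x):=\Phi_{\delta\to1}(x).$$

The first limit exists almost everywhere, and $G\sharp p_1=\mu$ (Lemma A.1). Throughout, $Z\sim p_1$, $y_t=\Phi_{1\to t}(Z)$ and $X=G(Z)$. The vector $\xi\sim\mathcal N(0,I)$ is independent of $Z$.

The latent $E_\delta(X+\delta\xi)$ of a noised point has law exactly $p_1$. Our subject is the latent $E_\delta(X)$ of a clean point. We say that inversion **fills the prior** if $E_\delta\sharp\mu\to p_1$ weakly as $\delta\to0$.

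Write $\mathcal H^k$ for Hausdorff measure. A Borel **set** is $k$-rectifiable if it is covered by countably many Lipschitz images of $\mathbb R^k$ together with an $\mathcal H^k$-null set. A finite **measure** is $k$-rectifiable if it is carried by such a set and is absolutely continuous with respect to $\mathcal H^k$. Examples are atomic measures ($k=0$) and arbitrary densities on $k$-dimensional $C^1$ manifolds. A Lipschitz hypersurface means a Lipschitz image of $\mathbb R^{d-1}$.

## 3 The Prior Hole of DDIM Inversion

### 3.1 Inversion Succeeds Outside a Rectifiable Set

**Theorem 3.1.** *For every probability measure $\mu$ on $\mathbb R^d$ there is a $(d-1)$-rectifiable set $\mathcal R$ such that*

$$\big(E_\delta(G(Z))-Z\big)\,\mathbf 1\{G(Z)\notin\mathcal R\}\longrightarrow0\quad\text{in probability as }\delta\to0 .$$

*In particular, suppose that $\mu$ vanishes on all $(d-1)$-rectifiable sets. Then $E_\delta$ converges in $\mu$-probability to an almost everywhere inverse of $G$, and inversion fills the prior.*

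The hypothesis of the second statement holds for every density. It also holds for every singular measure that vanishes on sets of Hausdorff dimension at most $d-1$, and for purely unrectifiable sets of positive finite $\mathcal H^{d-1}$ measure, equipped with normalized Hausdorff measure.

### 3.2 Rectifiable Data Miss the Prior

**Theorem 3.2.** *Let $\mu$ be any probability measure on $\mathbb R^d$. Let $A$ be a Borel set such that the measure $\mu|_A$ is $k$-rectifiable, with $0\le k<d$. For every $\varepsilon>0$ there is a closed set $\mathcal K\subset\mathbb R^d$ with*

$$p_1(\mathcal K)\le\varepsilon,\qquad\limsup_{\delta\to0}\mu\{x\in A:E_\delta(x)\notin\mathcal K\}\le\varepsilon .$$

*Consequently, every weak limit point of $E_\delta\sharp(\mu|_A)$ is singular to $p_1$.*

There is no curvature or reach assumption, and $\mu$ is arbitrary outside $A$.

### 3.3 Exact Size of the Hole

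Let $h(\mu)$ be the largest $\mu$-mass of a countable union of Lipschitz hypersurfaces. The laws $E_\delta\sharp\mu$ are tight, so they have weak limit points.

**Corollary 3.3.** *Suppose that $\mu$ vanishes on $\mathcal H^{d-1}$-null sets. Every weak limit point $q$ of $E_\delta\sharp\mu$ satisfies*

$$\mathrm{TV}(q,p_1)=h(\mu).$$

*Thus inversion fills the prior if and only if $\mu$ vanishes on every Lipschitz hypersurface.*

For example, consider normalized length measure on two planar sets of dimension one. On the four-corner Cantor set, which is purely unrectifiable, inversion fills the prior. On a Lipschitz curve, every limiting latent law is singular to it.

The hypothesis of the corollary cannot be dropped. For product measures the flow acts coordinatewise. By Theorem 3.1 with $d=1$, a product of two atomless Cantor measures fills the prior, even when it is so thin that it lies on a curve of finite length. If one factor is replaced by a point mass, the corresponding latent coordinate is constant.

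## 4 Consequences for Data-to-Noise Distillation

### 4.1 What the Reconstruction Loss Identifies

Suppose that $\mu$ is supported in a closed ball $B$, and consider continuous generators $\widehat G:\mathbb R^d\to B$. The population reconstruction and noise-to-data losses of [1] are

$$\mathcal L^\delta_{\rm rec}(\widehat G)=\mathbb E|X-\widehat G(E_\delta(X))|^2,\qquad\mathcal L_{\rm dstl}(\widehat G)=\mathbb E|G(Z)-\widehat G(Z)|^2 .$$

**Corollary 4.1.**

*(a) If $\mu$ vanishes on all $(d-1)$-rectifiable sets, then for every such $\widehat G$,*

$$W_2^2(\widehat G\sharp p_1,\mu)\le\mathcal L_{\rm dstl}(\widehat G)=\lim_{\delta\to0}\mathcal L^\delta_{\rm rec}(\widehat G).$$

*(b) If $\mu$ is $k$-rectifiable with $k<d$, then for every probability measure $\pi$ on $B$ and every $\varepsilon>0$, some such $\widehat G$ satisfies*

$$\limsup_{\delta\to0}\mathcal L^\delta_{\rm rec}(\widehat G)\le\varepsilon,\qquad W_2(\widehat G\sharp p_1,\pi)\le\varepsilon .$$

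In case (b), more data cannot repair the reconstruction loss. Some additional constraint is necessary, such as the adversarial term of [1].

### 4.2 Discussion on Base Resolution

PaGoDA inverts downsampled data, so the relevant dimension $d$ is the base resolution.

**Corollary 4.2.** *Let $\mu_{\rm high}$ be a probability measure on $\mathbb R^N$ with $N>d$. The following hold for Lebesgue-almost every linear map $P:\mathbb R^N\to\mathbb R^d$, with $\mu=P\sharp\mu_{\rm high}$.*

*(a) If $\mu_{\rm high}$ vanishes on sets of Hausdorff dimension at most $d-1$, inversion fills the prior.*

*(b) If $\mu_{\rm high}$ has a density on a $k$-dimensional $C^1$ manifold, inversion fills the prior if and only if $d\le k$.*

## 5 Conclusion

A prior hole can persist with a perfect teacher and unlimited data. For arbitrary distributions, the data responsible for it lie in a $(d-1)$-rectifiable set, and every rectifiable component of dimension less than $d$ contributes to it. For distributions that vanish on $\mathcal H^{d-1}$-null sets, this determines its size exactly. All proofs are in Appendix A.

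## Appendix A. Theoretical Analysis

Section A.1 collects properties of the flow. Section A.2 proves Theorem 3.1, Section A.3 proves Theorem 3.2, and Section A.4 proves the corollaries. Balls are closed. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm.

### A.1 Preliminaries of the Flow

The posterior of $X$ given $X+t\xi=y$ is $\varphi_t(y-x)\mu(dx)/p_t(y)$. Let $m_t(y)$ be its mean and $t^2\mathbf C_t(y)$ its covariance. Let $\lambda_t(y)\ge0$ be the smallest eigenvalue of $\mathbf C_t(y)$. Differentiating $p_t$ gives

$$n_t(y)=\frac{y-m_t(y)}t=\mathbb E[\xi\mid X+t\xi=y],\qquad t\nabla n_t=I-\mathbf C_t .$$

**Lemma A.1.** *The flow is globally defined between positive times, and $\Phi_{s\to t}\sharp p_s=p_t$. For $s<t$ and every trajectory,*

$$\frac st\|\nabla\Phi_{s\to t}(y_s)\|\le\exp\Big(-\int_s^t\lambda_r(y_r)\frac{dr}r\Big)\le1. \tag{1}$$

*The limit $X=G(Z)$ exists almost surely, has law $\mu$, and satisfies $\mathbb E|y_t-X|^2\le d\,t^2$.*

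*Proof.* Jensen's inequality under the posterior gives

$$|n_t(y)|^2\le-2\log\int e^{-|y-x|^2/2t^2}d\mu(x).$$

So the smooth field $n_t$ grows at most linearly, locally uniformly in $t>0$. It therefore has a global flow. This flow transports $p_t$ because $\partial_tp_t+\operatorname{div}(p_tn_t)=0$.

The matrix $J_t=(s/t)\nabla\Phi_{s\to t}(y_s)$ solves $t\dot J_t=-\mathbf C_t(y_t)J_t$, which gives (1).

Finally, $\mathbb E|n_t(y_t)|^2\le\mathbb E|\xi|^2=d$. By Minkowski's inequality, $\int_0^t|n_r(y_r)|dr$ has $L^2$ norm at most $t\sqrt d$. The remaining claims follow. ∎

By (1), $|E_\delta(X)-E_\delta(X+\delta\xi)|\le|\xi|$. Hence the laws $E_\delta\sharp\mu$, $\delta\le1$, are tight.

We use the following standard facts from [20]:

- The Besicovitch covering and differentiation theorems hold for all finite measures on $\mathbb R^d$.
- The set where $\limsup_{r\to0}r^{-k}\mu(B(x,r))=\infty$ is $\mathcal H^k$-null.
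- A $k$-rectifiable measure is carried by countably many rotated Lipschitz graphs. At almost every point, its blow-ups normalized by $r^{-k}$ converge to a positive multiple of $\mathcal H^k$ on a $k$-plane.

We also use one deeper result.

**Theorem (Azzam–Tolsa [17, Theorem 1.1]).** *Let $0<k<d$ be an integer and $\sigma$ a finite Borel measure on $\mathbb R^d$. Suppose that for $\sigma$-almost every $x$,*

$$0<\limsup_{r\to0}\frac{\sigma(B(x,r))}{r^k}<\infty,\qquad\int_0^1\inf_V\frac1{r^k}\int_{B(x,r)}\frac{\operatorname{dist}(x',V)^2}{r^2}\,d\sigma(x')\,\frac{dr}r<\infty,$$

*where $V$ ranges over affine $k$-planes. Then $\sigma$ is $k$-rectifiable.*

### A.2 Inversion Outside a Rectifiable Set

In this section $k=d-1$. Define the total contraction along a trajectory by

$$\Lambda(Z):=\int_0^1\lambda_t(y_t)\frac{dt}t .$$

#### A.2.1 Reduction to the Total Contraction

**Proposition A.2.** *There is a $(d-1)$-rectifiable set $\mathcal R$ such that $X\in\mathcal R$ almost surely on $\{\Lambda(Z)<\infty\}$.*

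***Proof of Theorem 3.1, given Proposition A.2.*** Let $A=\mathbb R^d\setminus\mathcal R$. Given $Z$, draw $X_\delta$ from the posterior at $(y_\delta,\delta)$, and put $\xi_\delta=(y_\delta-X_\delta)/\delta$. Then $(X_\delta,\xi_\delta)$ has the law of $(X,\xi)$, and $(X-X_\delta)/\delta$ is bounded in $L^2$. Both $X$ and $X_\delta$ have law $\mu$, so Lusin's theorem gives $\mathbf 1_A(X_\delta)-\mathbf 1_A(X)\to0$ in probability.

The map $\Psi_\delta(v)=E_\delta(X_\delta+\delta v)$ is $1$-Lipschitz and independent of $\xi_\delta$. By (1),

$$\mathbb E\Big[\mathbf 1_A(X_\delta)\int\|\nabla\Psi_\delta(v)\|\varphi_1(v)\,dv\Big]\le\mathbb E\Big[\mathbf 1_A(X_\delta)\,e^{-\int_\delta^1\lambda_t(y_t)dt/t}\Big].$$

The right side tends to zero because $\Lambda=\infty$ almost surely on $\{X\in A\}$.

If the gradients of $1$-Lipschitz maps tend to zero in $L^1(\varphi_1)$, then by Arzelà–Ascoli their oscillations on each ball tend to zero. So on $\{X\in A\}$, the oscillation of $\Psi_\delta$ on each ball tends to zero in probability. Now

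$$Z=\Psi_\delta(\xi_\delta),\qquad E_\delta(X)=\Psi_\delta\big((X-X_\delta)/\delta\big),$$

and both arguments are bounded in $L^2$. This proves the first statement.

If $\mu(\mathcal R)=0$, then $E_\delta$ is Cauchy in $\mu$-probability. Its limit $E$ satisfies $E(G(Z))=Z$. Hence $E\sharp\mu=p_1$ and $G(E(X))=X$. ∎

#### A.2.2 A Monotonicity Formula

For a nonzero finite measure $\sigma$ with compact support, define

$$b_\sigma(x,t)=\inf_V\,t^{-k}\int e^{-|x-x'|^2/4t^2}\frac{\operatorname{dist}(x',V)^2}{t^2}\,d\sigma(x'),$$

where $V$ ranges over affine hyperplanes. With $q_t=\sigma*\varphi_t$, set

$$\Theta(t)=t\int q_t^2=(4\pi)^{-d/2}t^{-k}\iint e^{-|x-x'|^2/4t^2}d\sigma\,d\sigma,\qquad\mathcal E(t)=\Theta(t)+t^3\int|\nabla q_t|^2 .$$

The next lemma says that a nearly flat measure cannot lose its $(d-1)$-dimensional density at small scales. It plays the role of the Reifenberg theorem for measures of [18].

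**Lemma A.3.** *We have $\Theta\le\mathcal E\le(1+d/2)\Theta$ and*

$$t\,\mathcal E'(t)\le3(4\pi)^{-d/2}\int b_\sigma(x,t)\,d\sigma(x).$$

*Proof.* By scaling, take $t=1$ and write $q=q_1$. In this proof, $n$, $\mathbf C$ and $\lambda$ are those of $\sigma$. Put $W=\nabla n=I-\mathbf C$ and

$$M_0=\int q^2,\qquad M_1=\int|\nabla q|^2=\int q^2|n|^2,\qquad M_2=\int(\Delta q)^2=\int|\nabla^2q|^2 .$$

Since $\partial_tq_t=t\Delta q_t$, we have $\mathcal E'(1)=M_0+M_1-2M_2$.

The divergences of $q^2n$ and $q^2|n|^2n$ integrate to zero. That is,

$$\int q^2\big(\operatorname{tr}W-2|n|^2\big)=0,\qquad\int q^2\big(|n|^2\operatorname{tr}W+2\langle n,Wn\rangle-2|n|^4\big)=0. \tag{2}$$

Since $W\preceq I$, the first identity gives $M_1\le dM_0/2$. This is the first claim.

Next, $\nabla^2q=q(nn^\top-W)$, so

$$M_2=\int q^2\Big[\tfrac34|nn^\top-W|^2+\tfrac14\big(|n|^2-\operatorname{tr}W\big)^2\Big].$$

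Add half of the second identity in (2) and subtract half of the first. The result is

$$M_2=\int q^2\Big[\tfrac34|W|^2+\tfrac14(\operatorname{tr}W-1)^2-\tfrac14+|n|^2-\tfrac12\langle n,Wn\rangle\Big].$$

We have $|W|^2\ge(1-\lambda)^2\ge1-2\lambda$ and $\langle n,Wn\rangle\le|n|^2$. Therefore $2M_2\ge M_0+M_1-3\int q^2\lambda$, and so $\mathcal E'(1)\le3\int q^2\lambda$.

Finally,

$$q(y)\lambda(y)=\inf_V\int\operatorname{dist}(x',V)^2\varphi_1(y-x')\,d\sigma(x').$$

Write the other factor $q(y)$ as $\int\varphi_1(y-x)d\sigma(x)$. Choose $V$ depending only on $x$, and integrate in $y$. This gives $\int q^2\lambda\le(4\pi)^{-d/2}\int b_\sigma(x,1)d\sigma(x)$. ∎

#### A.2.3 Finite Contraction Forces Rectifiability

***Proof of Proposition A.2.*** Fix an integer $K$. Let

$$\Omega=\{z:\Lambda(z)\le K\},\qquad U_t=\Phi_{1\to t}(\Omega),\qquad\nu_0=G\sharp(p_1|_\Omega)\le\mu .$$

Let $\mathcal R_K$ be a $k$-rectifiable set of maximal $\nu_0$-measure. We may assume that it contains the $\mathcal H^k$-null set where $\mu$ has infinite upper $k$-density. It suffices to prove $\nu_0(\mathcal R_K^c)=0$, since we can then take $\mathcal R=\bigcup_K\mathcal R_K$. Suppose that $\nu_0(\mathcal R_K^c)>0$.

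**Step 1: distribute the contraction among data points.** Let $V_t(y)$ be the hyperplane through $m_t(y)$ normal to a measurably chosen eigenvector for $\lambda_t(y)$. Define

$$a_t(x)=\int_{U_t}\frac{\operatorname{dist}(x,V_t(y))^2}{t^2}\,\varphi_t(y-x)\,dy .$$

Then $\int a_t\,d\mu=\mathbb E[\mathbf 1_\Omega(Z)\lambda_t(y_t)]$. Hence $\int_0^1a_t(x)\,dt/t$ has $\mu$-integral at most $K$, and it is finite almost everywhere.

The ratio $\nu_0(B(x,t))/\mu(B(x,t))$ has a positive limit $\nu_0$-almost everywhere. Fix $c_0>0$ such that this limit exceeds $c_0$ on a subset of $\mathcal R_K^c$ of positive $\nu_0$-measure. **In the rest of this pro, implicit constants depend only on $d$ and $c_0$.**

Let $\varepsilon>0$ be small, to be chosen in terms of $d$ and $c_0$. There are $r_0\le1/8$, $K'<\infty$ and a compact set $F\subset\operatorname{supp}\mu\setminus\mathcal R_K$ with $\nu_0(F)>0$ such that, for $x\in F$ and $t\le r_0$,

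$$\nu_0(B(x,t))\ge c_0\,\mu(B(x,t)),\qquad\mu(B(x,t))\le K't^k,\qquad\int_0^{8r_0}a_\tau(x)\frac{d\tau}\tau\le\varepsilon. \tag{3}$$

**Step 2: flatness at doubling scales.** Call $S$ a *doubling scale at $x$* if

$$\mu(B(x,\rho S))\le\rho^{k+6}\mu(B(x,S))\quad\text{for all }\rho\ge1 .$$

Let $x\in F$, let $S\le r_0$ be doubling at $x$, and let $\tau\in[4S,8S]$. We claim that, for some $R=R(d,c_0)$,

$$\operatorname{Leb}\big(U_\tau\cap B(x,R\tau)\big)\gtrsim\tau^d. \tag{4}$$

Put $\ell=\tau^{-1}\int_0^\tau|n_t(y_t)|dt$. On the event $\mathcal A_j=\{X\in B(x,S),\ j\le\ell<j+1\}$, we have $y_t\in B(x,(j+2)\tau)$ for all $t\le\tau$. Apply Jensen's inequality first to the time average, and then to $n_t=\mathbb E[\xi\mid X+t\xi]$. This gives

$$e^{j^2/4}\mathbb P(\mathcal A_j)\le\sup_{t\le\tau}\mathbb E\big[e^{|\xi|^2/4};\,X+t\xi\in B(x,(j+2)\tau)\big].$$

By doubling, the right side is at most

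$$\mathbb E\big[e^{|\xi|^2/4}\mu\big(B(x,(j+2+|\xi|)\tau)\big)\big]\lesssim(j+2)^{k+6}\mu(B(x,S)).$$

For a large integer $R$, it follows that $\sum_{j\ge R-1}\mathbb P(\mathcal A_j)\le\frac{c_0}2\mu(B(x,S))$. The first inequality in (3) then yields

$$p_\tau\big(U_\tau\cap B(x,R\tau)\big)\ge\tfrac{c_0}2\,\mu(B(x,S)).$$

Doubling also bounds the density $p_\tau$ on $B(x,R\tau)$ by a constant times $\tau^{-d}\mu(B(x,S))$. This proves (4).

For $y\in B(x,R\tau)$ and any $x'$, we have $\varphi_\tau(y-x')\gtrsim\tau^{-d}e^{-|x-x'|^2/\tau^2}$. Hence the average of $\operatorname{dist}(x',V_\tau(y))^2$ over the set in (4) is

$$\lesssim\tau^2e^{|x-x'|^2/\tau^2}a_\tau(x').$$

Use these hyperplanes as competitors in $b_\sigma$, and average over $y$ and $\tau$. For every $\sigma$ and every $t\le S$, we obtain

$$b_\sigma(x,t)\lesssim\Big(\frac St\Big)^2t^{-k}\int e^{-|x-x'|^2/8t^2}\int_{4S}^{8S}a_\tau(x')\frac{d\tau}\tau\,d\sigma(x'). \tag{5}$$

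**Step 3: an extremal ball.** We now construct a measure $\sigma$ whose mass compensates for the factor $(S/t)^2$. For $x\in F$, define

$$\vartheta(x,t)=\max_{S\ge t}\Big(\frac tS\Big)^6\frac{\mu(B(x,S))}{S^k}.$$

The maximum is attained by upper semicontinuity. Let $S(x,t)$ be the smallest maximizer. It is a doubling scale at $x$ and is nondecreasing in $t$. At every doubling scale $S$, we have $\vartheta(x,S)=\mu(B(x,S))/S^k$.

Put $\nu=\nu_0|_F$. The function

$$(x,t)\longmapsto\frac{\big(t^{-k}\nu(B(x,t))\big)^2}{\vartheta(x,t)}$$

is bounded by $K'$ on $F\times(0,r_0]$ and is not identically zero. Choose $(x_0,r)$ where it is at least half of its supremum. Write

$$B_0=B(x_0,r),\qquad\theta=r^{-k}\nu(B_0),\qquad\vartheta_0=\vartheta(x_0,r).$$

Then

$$\nu(B(x,t))\le\theta\,t^k\sqrt{2\vartheta(x,t)/\vartheta_0}\qquad(x\in F,\ t\le r_0). \tag{6}$$

Also, $\mu(B(x_0,2r))\le2^{k+6}\vartheta_0r^k$, and $\vartheta(x,r)\le2^{k+6}\vartheta_0$ for $x\in F\cap B_0$. We discard two subsets of $F\cap B_0$.

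First, discard each $x$ that has a doubling scale $S\le r$ with $\vartheta(x,S)>L\vartheta_0$. For such a ball, (6) gives

$$\nu(B(x,S))\le\sqrt{2/L}\;\frac\theta{\vartheta_0}\,\mu(B(x,S)).$$

These balls lie in $B(x_0,2r)$. By the Besicovitch covering theorem, the discarded $\nu$-mass is $\lesssim L^{-1/2}\theta r^k$.

Second, discard each $x$ with $S(x,\kappa r)>r$, where $0<\kappa<1$. For such a point, $\vartheta(x,\kappa r)=\kappa^6\vartheta(x,r)\lesssim\kappa^6\vartheta_0$. By (6),

$$\nu(B(x,\kappa r))\lesssim\theta(\kappa r)^k\kappa^3 .$$

The discarded set is covered by $O(\kappa^{-d})$ such balls, so its mass is $\lesssim\kappa^2\theta r^k$.

Choose $L$ and $\kappa$, depending only on $d$, so that each loss is at most $\theta r^k/4$. Let $F_1$ be the remaining set, $\sigma=\nu|_{F_1}$, and $|\sigma|$ its total mass. Then $|\sigma|\ge\theta r^k/2$.

For $x\in F_1$ and $t\le\kappa r$, we have $S(x,t)\le r$ and $\vartheta(x,t)\le(t/S(x,t))^6L\vartheta_0$. So (6) gives

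$$\sigma(B(x,t))\lesssim\theta\,t^k\Big(\frac t{S(x,t)}\Big)^3. \tag{7}$$

**Step 4: sum over all scales.** Fix $t\le\kappa r$. For $i\ge0$, let

$$F^i=\{x\in F_1:2^it\le S(x,t)<2^{i+1}t\}.$$

Partition space into cubes of diameter $t$, and apply (7) to each cube that meets $F^i$. For every $x'$, this gives

$$t^{-k}\int_{F^i}e^{-|x-x'|^2/8t^2}d\sigma(x)\lesssim\theta\,8^{-i}.$$

Now integrate (5), with $S=S(x,t)$, against $\sigma$:

$$\int b_\sigma(x,t)\,d\sigma(x)\lesssim\theta\sum_{i\ge0}2^{-i}\int\!\!\int_{2^{i+2}t}^{2^{i+4}t}\mathbf 1\{\tau\le8r_0\}\,a_\tau(x')\frac{d\tau}\tau\,d\sigma(x').$$

By Fubini's theorem and the last inequality in (3),

$$\int_0^{\kappa r}\!\!\int b_\sigma(x,t)\,d\sigma(x)\frac{dt}t\lesssim\varepsilon\,\theta\,|\sigma|. \tag{8}$$

**Step 5: positive density and rectifiability.** Since $\sigma$ is supported in $B_0$,

$$\mathcal E(\kappa r)\ge\Theta(\kappa r)\gtrsim r^{-k}|\sigma|^2\gtrsim\theta\,|\sigma| .$$

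The constants here and in (8) do not depend on $\varepsilon$. For $\varepsilon$ small enough, Lemma A.3 therefore gives $\inf_{t\le\kappa r}\Theta(t)>0$.

The ratios $t^{-k}\sigma(B(x,t))$ are bounded uniformly in $x\in F_1$ and $t>0$. If they tended to zero for $\sigma$-almost every $x$, dominated convergence would give $\Theta(t)\to0$. So the set $F_2\subset F_1$ where $\sigma$ has positive and finite upper $k$-density has $\sigma(F_2)>0$.

By the differentiation theorem, $\sigma|_{F_2}$ has the same upper density almost everywhere on $F_2$. Its square function in the Azzam–Tolsa theorem is finite almost everywhere by (8). Thus $\sigma|_{F_2}$ is $k$-rectifiable. When $d=1$ this is immediate, because $F_2$ consists of atoms.

We have found a $k$-rectifiable set of positive $\nu_0$-measure outside $\mathcal R_K$. This contradicts the maximality of $\mathcal R_K$. ∎

### A.3 The Hole Created by Rectifiable Data

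The idea is that the normal distance to the data, divided by the noise level, is asymptotically conserved by the flow. For a clean point it starts at zero. For a typical trajectory it has a chi distribution. On a Lipschitz graph the errors are only square-summable over scales, so we prove conservation by a duality argument.

#### A.3.1 Preliminaries on a Lipschitz Graph

Let $f:\mathbb R^k\to\mathbb R^{d-k}$ be Lipschitz with compact support, and let $f_t$ be its Gaussian mollification at scale $t$. Write $\bar y$ for the first $k$ coordinates of $y\in\mathbb R^d$. Let $Q_t(y)$ be the orthogonal projection onto the normal space of the graph of $f_t$ above $\bar y$. Define the rescaled normal offset

$$h_t(y)=t^{-1}Q_t(y)\big(y-(\bar y,f_t(\bar y))\big).$$

Its length is comparable to $t^{-1}|y-(\bar y,f_t(\bar y))|$.

For $x$ on the graph of $f$, put

$$R_t(x,v)=|h_t(x+tv)-Q_t(x)v|+|Q_t(x+tv)-Q_t(x)|+|t\partial_tQ_t(x)|,$$

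$$\omega_t(x)=\int R_t(x,v)^2e^{-|v|^2/4}dv .$$

The next lemma is a form of Dorronsoro's estimate [19].

**Lemma A.4.** *The functions $\omega_t$ are uniformly bounded. For $\mathcal H^k$-almost every $x$ on the graph, $\omega_t(x)\to0$ as $t\to0$, and $\int_0^1\omega_t(x)\,dt/t<\infty$.*

*Proof.* Put $y=x+tv$. The projection $Q_t(y)$ annihilates $(\bar v,\nabla f_t(\bar y)\bar v)$ and depends smoothly on $\nabla f_t(\bar y)$. Hence $R_t(x,v)$ is at most a constant times

$$\frac{|f_t(\bar y)-f(\bar x)-t\nabla f_t(\bar y)\bar v|}t+(1+|v|)\,|\nabla f_t(\bar y)-\nabla f_t(\bar x)|+|t\partial_t\nabla f_t(\bar x)| .$$

This is $O(1+|v|)$, and it tends to zero wherever $f$ is differentiable at $\bar x$.

As a function of $\bar x$, each term is the modulus of a Fourier multiplier applied to $f$. At frequency $\zeta$, each multiplier is at most a constant times

$$(1+|v|)^2\,|\zeta|\min\{t|\zeta|,(t|\zeta|)^{-1}\}.$$

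Plancherel's theorem now bounds $\int\!\int_0^\infty\omega_t\,\frac{dt}t\,d\bar x$ by a constant times $\|\nabla f\|_2^2$. ∎

When $k=0$, the graph is a point $x$, with $Q_t=I$, $h_t(y)=(y-x)/t$ and $R_t=0$. All tangential terms below then vanish.

#### A.3.2 Conservation of the Normal Offset

***Proof of Theorem 3.2.*** Up to arbitrarily small mass, $A$ is a finite union of compact sets $F$ of the kind described in Step 1. A finite union of the resulting closed sets $\mathcal K$ is closed, so it suffices to treat one such $F$.

**Step 1: uniform pieces.** After a rotation, $F$ lies on the graph of a function $f$ as above. Put

$$D(y)=\operatorname{dist}(y,F),\qquad\bar D(y)=\min_{x\in F}|\bar y-\bar x|,\qquad\mathcal N_t=\{y:\bar D(y)\le2t,\ |h_t(y)|\le2\}.$$

On $\mathcal N_t$ we have $D(y)\le Lt$, where $L$ depends only on $f$ and $d$.

By the differentiation theorem, at almost every $x\in A$ the blow-ups of $\mu$ have the same flat limit as those of $\mu|_A$. At these points $\sup_rr^{-k}\mu(B(x,r))<\infty$, which controls the Gaussian tails. Hence $\mathbf C_t(x+tv)$ converges to the projection onto the tangent plane, uniformly for $|v|\le L$.

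By Lemma A.4 and Egorov's theorem, we may therefore assume the following for some $K$ and $t_0\le1$.

- **(i)** For $x\in F$, we have $\omega_t(x)\to0$ and $\int_0^1\omega_t(x)\,dt/t\le K$.
- **(ii)** For $x\in F$ and $r>0$, we have $\mu(B(x,r))\le Kr^k$.
- **(iii)** For $t\le t_0$ and $y\in\mathcal N_t$, the $k$ largest eigenvalues of $\mathbf C_t(y)$ are at least $1/2$.

Implicit constants may now depend on these data, but not on the noise levels.

**Step 2: two test functions.** Fix smooth functions $\chi,\phi:[0,\infty)\to[0,1]$. We require $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. We require $\phi(0)=1$, $\phi<1$ on $(0,\infty)$, and $\phi=0$ on $[1,\infty)$.

Let $\widetilde X$ be a measurably chosen nearest point to $X$ in $F$. Write $Y=X+t\xi$, $Q=Q_t(\widetilde X)$ and $\dot Q=t\partial_tQ$. Define

$$H_t(y)=\chi(\bar D(y)/t)\,\phi(|h_t(y)|^2),\qquad\psi_t(X,\xi)=\chi(D(X)/t)\,\phi(|Q\xi|^2).$$

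The function $H_t$ vanishes outside $\mathcal N_t$ and has Lipschitz constant $\lesssim1/t$.

Consider the three events

$$\mathcal B_1=\{D(X)>t,\ Y\in\mathcal N_t\},\quad\mathcal B_2=\{D(X)\le2t,\ \bar D(Y)>t\},\quad\mathcal B_3=\{t<D(X)\le2t\}.$$

With $\rho=|h_t(Y)-Q\xi|+|Q_t(Y)-Q|+|\dot Q|$, set

$$e(t)=\mathbb E[(1+|\xi|)^2;\mathcal B_1]+\mathbb P(\mathcal B_2)+\mathbb P(\mathcal B_3)+\mathbb E[(1+|\xi|)^2\rho^2;\,D(X)\le2t].$$

We claim that

$$e(t)\to0,\qquad\int_0^1e(t)\frac{dt}t<\infty. \tag{9}$$

We bound the four terms in turn.

- On $\mathcal B_1$ we have $D(X)\le t(L+|\xi|)$. So the first term is $\lesssim\mathbb E[t/D(X);\,D(X)>t]$.
- By (ii), the part of $\{D\le2t\}$ above any cube of side $t$ in $\mathbb R^k$ has $\mu$-mass $\lesssim t^k$. So on $\{D(X)\le2t\}$, the vector $\bar Y$ has a subprobability density $\lesssim e^{-c\bar D^2/t^2}$ for some $c>0$. Hence $\mathbb P(\mathcal B_2)\lesssim\int_{\{\bar D>t\}}e^{-c\bar D^2/t^2}d\bar y$.
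- Each value of $X$ lies in $\mathcal B_3$ for a set of times of $dt/t$-measure at most $\log2$.
- With $v=\xi+(X-\widetilde X)/t$, we have $\rho\le R_t(\widetilde X,v)+D(X)/t$. So the last term is $\lesssim\mathbb E\,\omega_t(\widetilde X)+\mathbb E[D(X)^2/t^2;\,D(X)\le2t]$.

Now (9) follows from (i), the boundedness of $F$, Fubini's theorem and dominated convergence.

Outside the three events, either both test functions vanish, or $D(X)\le t$ and both cutoffs $\chi$ equal one. In the latter case the test functions differ by $\lesssim\rho$. Therefore

$$\mathbb E|\psi_t(X,\xi)-H_t(Y)|^2\lesssim e(t). \tag{10}$$

**Step 3: duality.** Fix $\tau\le t_0$. Let $g$ be smooth, with $|g|\le1$ and Lipschitz constant $\lesssim1/\tau$. For $t\le\tau$, put

$$g_t=g\circ\Phi_{t\to\tau},\qquad u_t=t\nabla g_t,\qquad I(t)=\mathbb E[g_t(X+t\xi)\,\psi_t(X,\xi)].$$

By (1), $|u_t|\lesssim1$. Along a trajectory, $t\frac d{dt}u_t(y_t)=\mathbf C_t(y_t)u_t(y_t)$. Since $y_t$ and $Y$ have the same law, the quantity $\alpha(t)=\mathbb E\langle u_t,\mathbf C_tu_t\rangle(Y)$ satisfies

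$$\int_0^\tau\alpha(t)\frac{dt}t\le\tfrac12\sup|u_\tau|^2\lesssim1. \tag{11}$$

We next prove

$$|tI'(t)|\lesssim\sqrt{\alpha(t)e(t)}+e(t). \tag{12}$$

There are three contributions to the derivative.

*The derivative of $g_t$.* The transport equation gives $t\partial_t[g_t(X+t\xi)]=\langle u_t(Y),\xi-n_t(Y)\rangle$. Given $Y$, this has mean zero and variance $\langle u_t,\mathbf C_tu_t\rangle(Y)$. We may therefore subtract $H_t(Y)$ from $\psi_t$. By Cauchy–Schwarz and (10), the contribution is $\lesssim\sqrt{\alpha e}$.

*The derivative of $\chi$.* This contributes $\lesssim\mathbb P(\mathcal B_3)$.

*The derivative of $Q$.* Put $P=I-Q$. Since $Q$ is a projection, $t\partial_t|Q\xi|^2=2\langle\dot QQ\xi,P\xi\rangle$. Condition on $X$ and $Q\xi$, and integrate by parts in the Gaussian vector $P\xi$. The contribution is then

$$\lesssim\mathbb E\big[|\dot Q|\,|Pu_t(Y)|;\ D(X)\le2t,\ |Q\xi|\le1\big]. \tag{13}$$

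Both factors are bounded, so the events $\mathcal B_2$ and $\{\rho\ge1\}$ contribute $\lesssim e(t)$. On the remaining event, $Y\in\mathcal N_t$.

There, let $\Pi$ project onto the top $k$ eigenvectors of $\mathbf C=\mathbf C_t(Y)$, and write $Q'=Q_t(Y)$. By (iii), $\Pi\preceq2\mathbf C$. The projections $\Pi$ and $I-Q'$ have equal rank, so

$$|\Pi-(I-Q')|^2=2\operatorname{tr}(Q'\Pi)\le4\operatorname{tr}(Q'\mathbf C).$$

It follows that

$$|Pu_t|\lesssim\langle u_t,\mathbf Cu_t\rangle^{1/2}+\operatorname{tr}(Q'\mathbf C)^{1/2}+\rho .$$

The matrix $\mathbf C$ is the conditional covariance of $\xi$ given $Y$, while $Q'$ and $h_t(Y)$ are functions of $Y$. Hence

$$\mathbb E[\operatorname{tr}(Q'\mathbf C);\,Y\in\mathcal N_t]\le\mathbb E\big[|Q'\xi-h_t(Y)|^2;\,Y\in\mathcal N_t\big]\lesssim e(t).$$

For the last inequality, split into $\mathcal B_1$ and $\{D(X)\le t\}$. Since $|\dot Q|\le\rho$, Cauchy–Schwarz bounds (13) by a constant times $\sqrt{\alpha e}+e$. This proves (12).

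By (9), (11) and (12),

$$\sup_{\delta<\tau}|I(\delta)-I(\tau)|\to0\qquad(\tau\to0), \tag{14}$$

uniformly over the admissible functions $g$. By mollification, (14) also holds for $g=H_\tau$.

**Step 4: evaluate at zero noise.** Take $g=H_\tau$. Let $N\sim\mathcal N(0,I_{d-k})$ be independent of $X$. The variable $\psi_t(X,\xi)$ converges in law to $\mathbf 1_F(X)\phi(|N|^2)$. By (10), so does $H_t(X+t\xi)$. Call the second moment of this limit $c_*$.

Then $I(\tau)\to c_*$ by (10). Moreover, $g_\delta(X+\delta\xi)$ has the same law as $H_\tau(X+\tau\xi)$. Expanding the square and using (14), we obtain

$$\sup_{\delta<\tau}\mathbb E\big|g_\delta(X+\delta\xi)-\psi_\delta(X,\xi)\big|^2\to0\qquad(\tau\to0).$$

Both functions are Lipschitz in $\xi$, uniformly in $X$, $\delta$ and $\tau$. So their difference at $\xi=0$ is at most $O(\eta)$ plus the average of their absolute difference over $|\xi|\le\eta$. Let $\tau\to0$ and then $\eta\to0$. Since $\psi_\delta(x,0)=1$ on $F$, the continuous function $\widehat H_\tau=H_\tau\circ\Phi_{1\to\tau}$ satisfies

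$$\sup_{\delta<\tau}\int_F\big(1-\widehat H_\tau(E_\delta(x))\big)\,d\mu(x)\to0. \tag{15}$$

Under $p_1$, however, $\widehat H_\tau$ converges in law to $\mathbf 1_F(X)\phi(|N|^2)$. This limit is almost surely less than one because $k<d$. Choose $\eta>0$ so that it is at least $1-\eta$ with probability less than $\varepsilon$. For small $\tau$, the closed set

$$\mathcal K=\{\widehat H_\tau\ge1-\eta\}$$

has $p_1(\mathcal K)\le\varepsilon$. By (15) and Markov's inequality, $\mu\{x\in F:E_\delta(x)\notin\mathcal K\}\le\varepsilon$ for all $\delta<\tau$.

Singularity of the weak limit points follows from the portmanteau theorem, because $\mathcal K$ is closed and $\varepsilon$ is arbitrary. ∎

### A.4 Proofs of the Corollaries

***Proof of Corollary 3.3.*** Let $\Gamma$ be a countable union of Lipschitz hypersurfaces with $\mu(\Gamma)=h(\mu)$. By maximality and the hypothesis on $\mu$, we have $\mu(\mathcal R\setminus\Gamma)=0$. Theorem 3.1 gives

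$$E_\delta\sharp(\mu|_{\Gamma^c})\to p_1|_{\{G\notin\Gamma\}} .$$

The measure $\mu|_\Gamma$ is $(d-1)$-rectifiable. By Theorem 3.2, $q=p_1|_{\{G\notin\Gamma\}}+q_s$, where $q_s$ is singular to $p_1$ and has mass $h(\mu)$. Thus $\mathrm{TV}(q,p_1)=h(\mu)$. Tightness gives the last statement. ∎

***Proof of Corollary 4.1.*** In (a), the inequality comes from the coupling $(\widehat G(Z),G(Z))$. The limit follows from Theorem 3.1 and bounded convergence.

For (b), fix $\eta>0$. Since $p_1$ is atomless, some measurable map pushes it to $\pi$. Approximating that map in $L^2(p_1)$ gives a continuous $T:\mathbb R^d\to B$ with $W_2(T\sharp p_1,\pi)\le\eta$.

Take $\mathcal K$ from Theorem 3.2 with tolerance $\eta$. Choose a continuous $a:\mathbb R^d\to[0,1]$ with $a=1$ on $\mathcal K$ and $p_1(a>0)\le2\eta$. With $\Pi_B$ the nearest-point projection onto $B$, set

$$\widehat G=a\,(\Pi_B\circ\Phi_{1\to\tau})+(1-a)\,T .$$

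Then $W_2(\widehat G\sharp p_1,\pi)\le\eta+\sqrt{2\eta}\operatorname{diam}B$. For $\delta<\tau$, (1) gives

$$|\Phi_{\delta\to\tau}(X)-X|\le(\tau/\delta)|X-y_\delta|+|y_\tau-X| .$$

The right side has $L^2$ norm at most $2\tau\sqrt d$. Hence

$$\limsup_{\delta\to0}\mathcal L_{\rm rec}^\delta(\widehat G)\le4d\tau^2+\eta(\operatorname{diam}B)^2 .$$

Take $\tau$ and $\eta$ small. ∎

***Proof of Corollary 4.2.*** For (a), the points where $\mu_{\rm high}$ has lower local dimension at most $d-1$ form a set of Hausdorff dimension at most $d-1$. This set is null by hypothesis. So $\mu_{\rm high}$ is a countable sum of compactly supported measures, each with finite energy $\iint|x-x'|^{-s}$ for some $s\in(d-1,d)$.

For a standard Gaussian matrix $P$ and $s<d$, we have $\mathbb E|Pv|^{-s}=c_{d,s}|v|^{-s}$ with $c_{d,s}<\infty$. Hence, for almost every $P$, all the projected pieces have finite energy. A measure with finite $s$-energy vanishes on sets of Hausdorff dimension less than $s$ [20]. Theorem 3.1 therefore applies.

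For (b), the case $d\le k$ follows from (a). Suppose $k<d$. By Fubini's theorem, almost every $P$ is injective on almost every tangent space of the manifold. It is then locally bi-Lipschitz on the manifold near $\mu_{\rm high}$-almost every point. So $P\sharp\mu_{\rm high}$ is $k$-rectifiable, and Theorem 3.2 applies. ∎

## Appendix B. Limitations

The results concern the exact score and the exact flow as $\delta\to0$. They give no convergence rate and do not cover score estimation or discretization error. They exhibit a cause of prior holes that does not depend on sample size, but they do not determine which cause dominates in the experiments of [1].

Theorems 3.1 and 3.2 hold for all distributions, but they leave unclassified the parts of $\mu$ that lie on $\mathcal H^{d-1}$-null sets and are not rectifiable measures. Section 3.3 shows that both behaviors occur there. On rectifiable parts, we prove that all limiting latent laws are singular, without claiming that $E_\delta$ converges. Finally, Corollary 4.2 concerns almost every linear downsampling map, and a particular filter could be exceptional.
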